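# Counterfactual SCMs Induce Latent Factor Models: A Proof Without Solving the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal imputation asks for the outcomes of action-context pairs that have never been tested, such as a drug applied to a new cell type. Ribot, Squires and Uhler (2024) showed that if the outcomes are counterfactuals of a linear structural causal model (SCM), then their means follow a latent factor model with a fixed action effect. Their proof computes the factors by solving the intervened model. We prove the full theorem, with the same action and context vectors, from one observation: a variable that violates the factor model has a parent that violates it. The proof needs no ordering of the variables, no matrix inverse, and no separate treatment of the intervention targets. The argument also covers some nonlinear SCMs and gives a condition for two-way fixed effects.

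## 1 Introduction

Predicting an experiment that was never run requires some structure shared with the experiments that were. Suppose that we have $m$ drugs (*actions*) and $n$ cell types (*contexts*), and let $\mathbf Y_{ij}$ be the response of cell type $j$ to drug $i$. Filling in the untested pairs is called *causal imputation* (Squires et al., 2022). Estimators such as Synthetic Interventions (Agarwal et al., 2020) take the shared structure to be a *latent factor model* (LFM). This raises a question:

> *Why should a context influence the mean response to every action through a single short vector?*

Ribot et al. (2024) answered it for systems described by a linear SCM on $q$ variables. A context is evidence about the initial state, and an action is an intervention applied after conditioning on that evidence. Their main theorem gives

$$\mathbb E(\mathbf Y_{ij})=U_i\mathbf v_i+U_i'\mathbf w_j,\qquad \mathbf v_i,\mathbf w_j\in\mathbb R^q .$$

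The theorem asserts only that $U_i$ and $U_i'$ exist, so there is no need to find them. For a single variable, *having* such a representation is a property preserved by linear combinations. It can therefore be checked on one structural equation at a time.

**Organization of the paper and contributions.** Section 2 discusses earlier proofs, and Section 3 fixes the model. Section 4 contains the results:

- We prove the main theorem of Ribot et al. (Theorem 1 below) in one paragraph, directly from the definitions.
- We show that the untreated means can serve as context vectors, and that linearity is then needed only at and below the intervention targets (Proposition 2).
- We derive the two-way fixed effects model (Corollary 3), and show that common targets alone do not imply it (Example 1).

## 2 Related Work

**Proofs by Solving the Model.** Balke and Pearl (1995) computed counterfactual means in linear Gaussian models by updating the noise distribution and inverting the intervened system. Squires et al. (2022) obtained an LFM from a linear SCM by inverting a triangular matrix. The proof of Ribot et al. (2024, Appendix B) combines these steps and allows soft interventions and general contexts. It is the closest work to ours, and the only earlier proof of Theorem 1 that we know. Later work on causal imputation by Jiralerspong et al. (2024) takes a factor model as an assumption.

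**Arguments Along the Graph.** Induction over a directed acyclic graph (DAG) is standard, and we do not claim it as new. It underlies the recursive substitution that expresses the variables of an SCM through the noise (Peters et al., 2017). For a recent use with counterfactuals, see Montagna and Locatello (2026, Appendix C.3). Our contribution is to apply it to the conclusion of Theorem 1 itself, so that the solution of the SCM never appears.

**Counterfactual Means and Factor Models.** Pearl (2007) showed that in a linear model, for any evidence $e$,

$$\mathbb E(Y_x\mid e)=\mathbb E(Y\mid e)+\tau\,\big(x-\mathbb E(X\mid e)\big),$$

where $\tau$ is the total effect of $X$ on $Y$. Proposition 2 borrows his idea of expressing counterfactual means through factual ones. Shi et al. (2022) derived factor models from invariance assumptions and linearity of expectation. Their mechanisms may be nonlinear, but their number of factors is the number of *values* of the causes that distinguish the contexts. In Theorem 1 it is the number of *variables*.

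## 3 Background and Setup

We work in the model class of Ribot et al. (2024). We write $[q]=\{1,\dots,q\}$.

### 3.1 Background

**Definition 1 (Structural causal model).** An *SCM* on $\mathbf Z=(Z_1,\dots,Z_q)$ consists of a DAG $\mathcal G$ on $[q]$, a random noise vector $\mathcal E=(\varepsilon_1,\dots,\varepsilon_q)$, and one equation for each node $k$. This equation gives $Z_k$ as a function of $\varepsilon_k$ and of the variables at the parents $\operatorname{pa}(k)$. The SCM is *linear* if every equation has the form

$$Z_k=\sum_{l\in\operatorname{pa}(k)}B_{l,k}Z_l+\varepsilon_k. \tag{1}$$

The noise variables need not be independent, centered or Gaussian.

### 3.2 Actions, Contexts and Outcomes

The context $I_C$ is determined by the untreated state $\mathbf Z$. For $j\in[n]$, we abbreviate $\mathbb E(\,\cdot\mid I_C=j)$ to $\mathbb E_j$.

An action $i\in[m]$ has a set of targets $\mathcal A_i\subseteq[q]$. Each target $k$ receives new weights on its parents and a fresh noise variable $\tilde\varepsilon^{\,i}_k$, independent of $\mathcal E$. Every other node keeps its equation and its noise. In a linear SCM, the resulting counterfactual state $\mathbf Z(i)$ thus satisfies

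$$Z_k(i)=\sum_{l\in\operatorname{pa}(k)}B^i_{l,k}\,Z_l(i)+s^i_k\,\varepsilon_k+\tilde\varepsilon^{\,i}_k,\qquad k\in[q]. \tag{2}$$

At a non-target, $B^i_{l,k}=B_{l,k}$, $s_k^i=1$ and $\tilde\varepsilon^{\,i}_k=0$. At a target, the proof of Ribot et al. takes $s_k^i=0$. We allow any real $s^i_k$, which also covers soft interventions that retain the old noise. A do-intervention has zero weights, $s_k^i=0$ and constant $\tilde\varepsilon^{\,i}_k$ at its targets.

The outcome records a fixed set $\mathcal X\subseteq[q]$ of $p$ coordinates: $\mathbf Y_{ij}$ has the law of $\mathbf Z_{\mathcal X}(i)$ given $I_C=j$.

As in Ribot et al., the noise means are taken to be finite, and the action and context vectors are

$$\mathbf v_i=\big(\mathbb E\,\tilde\varepsilon^{\,i}_k\big)_{k\in[q]},\qquad \mathbf w_j=\big(\mathbb E_j\,\varepsilon_k\big)_{k\in[q]}. \tag{3}$$

## 4 Theoretical Results

We prove the main theorem in full here. The two supplementary results are proved in Appendix A.

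**Assumption 1.** The outcomes are generated as in Section 3.2 from a linear SCM.

**Theorem 1** (Ribot et al., 2024, Theorem 1). *Under Assumption 1, each action $i$ has matrices $U_i,U_i'\in\mathbb R^{p\times q}$ such that, for every context $j$,*

$$\mathbb E(\mathbf Y_{ij})=\mathbb E\big(\mathbf Z_{\mathcal X}(i)\mid I_C=j\big)=U_i\mathbf v_i+U_i'\mathbf w_j .$$

**Proof.** Fix $i$. Say that a random variable $T$ *factors* if there are row vectors $\mathbf u,\mathbf u'$ such that $\mathbb E_jT$ exists and equals $\mathbf u\mathbf v_i+\mathbf u'\mathbf w_j$ for all $j$. Linear combinations preserve this property. Every noise variable factors, since $\mathbb E_j\varepsilon_k=(\mathbf w_j)_k$ and, by independence, $\mathbb E_j\tilde\varepsilon^{\,i}_k=(\mathbf v_i)_k$. Hence, by (2), if $Z_k(i)$ does not factor, then $Z_l(i)$ does not factor for some parent $l$ of $k$. In a finite DAG we cannot pass to a parent forever, so every $Z_k(i)$ factors. Take the vectors $\mathbf u,\mathbf u'$ for $k\in\mathcal X$ as the rows of $U_i,U_i'$. ∎

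The term $U_i\mathbf v_i$ is the fixed action effect, and $U_i'\mathbf w_j$ is an LFM with $q$ factors.

### 4.1 Comparison with the Matrix Proof

The original proof solves both the untreated and the intervened model. The first solution can be omitted, so we compare with the shorter proof that remains. Its steps are:

1. Order the nodes topologically, so that the intervened weight matrix $B_i$ is strictly triangular.
2. Deduce that $I-B_i$ is invertible.
3. Assemble the intervened noise vector, using a diagonal mask to delete the old noise at the targets.
4. Solve for $\mathbf Z(i)$.
5. Take conditional expectations and select the observed rows.

Our proof has a counterpart of step 5 and replaces steps 1–4 by the passage to a parent. Its only fact about graphs is that a chain of parents must end. The matrix proof already relies on this fact in step 1, since it is the reason a topological order exists. Our only linear algebra is closure under linear combinations.

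### 4.2 Varying the Structure of the Model Class

The proof works for any property that a node inherits from its parents. Choosing a different property lets us replace $\mathbf w_j$ by the mean untreated state $\mathbf z_j=\mathbb E_j\mathbf Z$ and weaken linearity.

**Assumption 2.** The SCM may be nonlinear, and each $\mathbf z_j$ is finite. For each action $i$, the targets satisfy (2) with $s^i_k=0$, and each descendant of $\mathcal A_i$ outside $\mathcal A_i$ has an equation of the form (1).

**Proposition 2.** *Under Assumption 2, there are $\mathbf a_i\in\mathbb R^p$ and $M_i\in\mathbb R^{p\times q}$ such that, for all $i$ and $j$,*

$$\mathbb E(\mathbf Y_{ij})=\mathbf a_i+M_i\mathbf z_j .$$

In the drug example, genes that no drug can reach may regulate each other in any way that respects the DAG. A cell type still affects the mean response only through its mean untreated state.

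In the other direction, a stronger assumption removes the interaction between actions and contexts.

**Assumption 3.** The coefficients $B^i_{l,k}$ and $s^i_k$ in (2) do not depend on $i$.

This holds, for instance, when all actions are do-interventions on the same targets.

**Corollary 3.** *Under Assumptions 1 and 3, there are $U,U'\in\mathbb R^{p\times q}$ such that, for all $i$ and $j$,*

$$\mathbb E(\mathbf Y_{ij})=U\mathbf v_i+U'\mathbf w_j .$$

Ribot et al. (2024, Section 4.2) state this conclusion assuming only that the actions have the same targets. For soft interventions, a further condition such as common weights is needed.

**Example 1.** Let $Z_1=\varepsilon_1$ be uniform on $\{1,2\}$, let $Z_2=Z_1+\varepsilon_2$, and take $I_C=Z_1$ and $\mathcal X=\{2\}$. Let action $i\in\{1,2\}$ target node 2, with $Z_2(i)=i\,Z_1(i)+\tilde\varepsilon^{\,i}_2$ and centered fresh noise. Then $\mathbb E(Y_{ij})=ij$, so

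$$\mathbb E(Y_{11})+\mathbb E(Y_{22})-\mathbb E(Y_{12})-\mathbb E(Y_{21})=1 .$$

This contrast is zero in every two-way fixed effects model.

## 5 Discussion

The factor model of Theorem 1 holds for the noise variables by definition, and each linear equation passes it from parents to child. The original proof was already short, so the saving is mainly in the constructions and facts required. Our proof uses linearity, independence of the fresh noise, and acyclicity once each. Appendix B shows that the theorem fails if any one of them is simply dropped.

**Limitations and Future Work.** The matrix proof gives two things beyond the statement of the theorem: closed formulas for $U_i$ and $U_i'$, and an extension to cyclic models with $I-B_i$ invertible. Tracking coefficients in our proof would recover the formulas by forward substitution, but the argument does not apply to cycles. It would be interesting to find other small spaces of variables that are preserved by useful nonlinear mechanisms, since each would yield a factor model in the same way.

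## Appendix A Proofs

**Proposition 2.** *Under Assumption 2, $\mathbb E(\mathbf Y_{ij})=\mathbf a_i+M_i\mathbf z_j$ for some $\mathbf a_i\in\mathbb R^p$ and $M_i\in\mathbb R^{p\times q}$.*

**Proof.** Fix $i$. Let $V$ be the set of random variables $T$ for which there are a scalar $a$ and a row vector $\mathbf u$ with $\mathbb E_jT=a+\mathbf u\mathbf z_j$ for all $j$. This is a vector space containing every $Z_l$ and every $\tilde\varepsilon^{\,i}_l$. Suppose that $Z_l(i)\in V$ for all $l\in\operatorname{pa}(k)$. We check that $Z_k(i)\in V$.

- If $k$ is a target, this follows from (2) with $s^i_k=0$.
- If $k$ is a descendant of $\mathcal A_i$ outside $\mathcal A_i$, both $Z_k$ and $Z_k(i)$ obey (1) with the same noise. Subtracting gives
$$Z_k(i)=Z_k+\sum_{l\in\operatorname{pa}(k)}B_{l,k}\big(Z_l(i)-Z_l\big)\in V.$$
- Otherwise, the action changes neither the equation of $k$ nor that of any ancestor, so $Z_k(i)=Z_k\in V$.

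Thus a node with $Z_k(i)\notin V$ has a parent with $Z_l(i)\notin V$. As $\mathcal G$ is a finite DAG, there is no such node. Stacking $a$ and $\mathbf u$ over $k\in\mathcal X$ gives $\mathbf a_i$ and $M_i$. ∎

**Corollary 3.** *Under Assumptions 1 and 3, $\mathbb E(\mathbf Y_{ij})=U\mathbf v_i+U'\mathbf w_j$ for some $U,U'\in\mathbb R^{p\times q}$.*

**Proof.** Say that a family $(T^i)_{i\in[m]}$ *factors* if a single pair $\mathbf u,\mathbf u'$ satisfies $\mathbb E_jT^i=\mathbf u\mathbf v_i+\mathbf u'\mathbf w_j$ for all $i$ and $j$. The families $(\varepsilon_k)_i$ and $(\tilde\varepsilon^{\,i}_k)_i$ factor. By Assumption 3, equation (2) expresses $(Z_k(i))_i$ as a linear combination of these two families and those of the parents of $k$. So a node whose family does not factor has a parent whose family does not factor, and again there is no such node. Stack $\mathbf u,\mathbf u'$ over $k\in\mathcal X$. ∎

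## Appendix B The Role of Each Hypothesis

For $p=1$, Theorem 1 bounds the rank of the matrix $\big(\mathbb E(Y_{ij})\big)$ by $q+1$. Take $m=n\ge5$, let $Z_1=\varepsilon_1$ be uniform on $[n]$ and never targeted, and set $I_C=Z_1$ and $\mathcal X=\{2\}$. Let $H_i$ be the indicator of $\{I_C=i\}$.

Each model below has $q\le3$ and $Z_2(i)=H_i$. Its matrix of means is the $n\times n$ identity, which violates the bound.

- **Without linearity.** Let $Z_2(i)$ be the indicator of $\{Z_1(i)=i\}$.
- **Without independence of the fresh noise.** Let $Z_2(i)=\tilde\varepsilon^{\,i}_2$, where $\tilde\varepsilon^{\,i}_2=H_i$.
- **Without acyclicity.** Impose $Z_2(i)=Z_3(i)$ and $Z_3(i)=Z_2(i)$, and take the solution in which both equal $H_i$.
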